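# A Short Proof of Corrected Necessary Optimality Conditions for Minmax Problems on Arcwise Connected Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehra and Bhatia stated Fritz John conditions, with finitely many multipliers, for a static minmax problem whose right derivatives along arcs satisfy a convexlike condition and a closedness condition. We show that their theorem is false as printed, for two independent reasons. We give a short, self-contained proof of its full conclusion under two further assumptions: the first-order upper estimate along each arc is uniform in the maximizing variable, and the derivatives admit a rescaling that is automatic for line segments. Neither assumption can be deleted. Without the second, and with a fixed weight in the convexlike condition, we obtain approximate multipliers, and exact ones if the derivatives span a finite-dimensional space.

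## 1. INTRODUCTION

Schmitendorf [11] found a multiplier rule, involving only finitely many maximizers, for the differentiable case of the problem

$$
\text{(P)}\qquad \text{Minimize } f(x)=\max_{y\in Y}\phi(x,y)\quad\text{subject to } g_j(x)\le 0,\ 1\le j\le m,\quad x\in X.
$$

Here $X\subseteq\mathbb R^n$, the set $Y$ is a nonempty compact subset of a Euclidean space, and each $\phi(x,\cdot)$ is continuous. He later gave a simpler derivation [12]. Nonsmooth minmax problems were treated by Luu and Oettli [8] and by Zemkoho [13], among others.

Mehra and Bhatia [9] replaced gradients by the right derivatives along arcs of Avriel and Zang [2]. Their main result [9, Theorem 3.1], on which their duality theorem rests, is a Fritz John rule for these derivatives. Its proof combines a lengthy descent lemma with the infinite-dimensional alternative theorem of Jeyakumar and Gwinner [7].

More recently, Ruiz Galán [10] and Bachir and Lyu [3] extended the alternative theorem of Fan, Glicksberg and Hoffman [6] to infinite systems. Their multipliers are functionals on $\ell^\infty$ and summable sequences, respectively, so they do not supply the finite sum required in [9]. We know of no other proof in the setting of [9].

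In this paper we show that **Theorem 3.1 of [9] is false as printed**, and we prove its conclusion after adding the assumptions (A-4) and (A-5) of Section 3. The first is a uniformity condition that is used tacitly in [9]. The second is a rescaling condition that holds whenever the arcs are line segments. The proof needs one chain of inequalities and one nearest point in a Euclidean space, and it invokes no alternative or minimax theorem. Section 4 shows that deleting either added assumption makes the statement false.

The tools are classical. Lemma 3.1 follows the maximizers along an arc, as Danskin [5] does. Lemma 2.1 combines the usual proof of separation with the known fact that closed weakly convex sets are convex; see Aleman [1] for such notions of convexity. Closed cones are a standard route to Farkas-type results [4], and the separation of $-\mathbf 1$ from a cone of function values also appears in [3, Lemma 2]. The step that joins these tools is that, under (A-5), the local closedness assumed in [9] makes a whole cone closed.

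## 2. PRELIMINARIES

For a nonempty set $K$, we give $\mathbb R^K$ the product topology and the pointwise order, and write $\mathbf 1$ for the constant function $1$. A *weight* on $K$ is a finitely supported function $p\ge0$ with $\sum_kp(k)=1$. We put $\langle p,u\rangle=\sum_kp(k)u(k)$.

**DEFINITION 2.1** [2]. An *arc* from $x^1$ to $x^2$ in $X$ is a continuous map $H_{x^1,x^2}:[0,1]\to X$ taking $0$ to $x^1$ and $1$ to $x^2$. The set $X$ is *arcwise connected* if any two of its points are joined by an arc. The *right derivative* of $\varphi:X\to\mathbb R$ along the arc is the finite limit

$$
\varphi^+(H_{x^1,x^2}(0))=\lim_{\theta\to0^+}\frac{\varphi(H_{x^1,x^2}(\theta))-\varphi(x^1)}{\theta},
$$

when it exists.

**DEFINITION 2.2.** A set $D\subseteq\mathbb R^K$ is an *upper set* if $D+\mathbb R^K_+\subseteq D$. It is *weakly convex* if for all $u,v\in D$ there is a $\theta\in(0,1)$ with $(1-\theta)u+\theta v\in D$.

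**LEMMA 2.1.** *Let $D\subseteq\mathbb R^K$ be a nonempty, closed, weakly convex upper set, and let $v\notin D$. Then some weight $p$ satisfies $\langle p,u\rangle>\langle p,v\rangle$ for all $u\in D$.*

*Proof.* The set $D$ is convex. Otherwise some segment with ends in $D$ contains a point outside $D$. The nearest points of $D$ on the segment, on either side of that point, then violate weak convexity.

Some basic neighborhood of $v$ misses $D$, and it restricts only a finite set $F$ of coordinates. Hence $v|_F$ lies outside the closure of the convex set $\{u|_F:u\in D\}\subseteq\mathbb R^F$. Let $w$ be the point of this closure nearest to $v|_F$, and put $p=w-v|_F\neq0$. For $u\in D$, minimality of $w$ gives $\langle p,u|_F-w\rangle\ge0$, and so

$$
\langle p,u|_F-v|_F\rangle\ge|p|^2>0 .
$$

Every coordinate of $u$ can be increased without bound, so $p\ge0$. Normalize $p$ and extend it by zero. ∎

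## 3. NECESSARY OPTIMALITY CONDITIONS

Fix an arc $H_{x^1,x^2}$ for each pair of points of $X$. The standing assumptions of [9] are as follows.

**(A-1)** $X$ is open and arcwise connected.

**(A-2)** All the functions $\phi(\cdot,y)$ and $g_j$ have right derivatives along these arcs.

**(A-3)** Each function $\phi^+(H_{x^1,x^2}(0),\cdot)$ is continuous on $Y$.

Throughout this section $x^*$ is a solution of (P). Let $K$ be the disjoint union of

$$
Y(x^*)=\{y\in Y:\phi(x^*,y)=f(x^*)\}\qquad\text{and}\qquad I(x^*)=\{j:g_j(x^*)=0\}.
$$

For $x\in X$, collect the active derivatives in a vector $a_x\in\mathbb R^K$:

$$
a_x(y)=\phi^+(H_{x^*,x}(0),y),\qquad a_x(j)=g_j^+(H_{x^*,x}(0)).
$$

Put

$$
\Omega=\{u\in\mathbb R^K:u\ge a_x\text{ for some }x\in X\}.
$$

The set called $\Omega(x^*,t)$ in [9] is $\Omega+t\mathbf 1$. The two hypotheses of [9, Theorem 3.1] therefore read as follows.

**(C-1)** For all $x^1,x^2\in X$ there are $x^3\in X$ and $\theta\in(0,1)$ with $a_{x^3}\le(1-\theta)a_{x^1}+\theta a_{x^2}$. Equivalently, $\Omega$ is weakly convex.

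**(C-2)** There are a neighborhood $U$ of $0$ in $\mathbb R^{Y(x^*)}$ and constants $\nu_j>0$ such that, with $W=\overline U\times\prod_{j\in I(x^*)}(-\infty,\nu_j]$, the set $(\Omega+t\mathbf 1)\cap W$ is nonempty and closed for every $t>0$.

We take the $\nu_j$ to be positive, as required by the alternative theorem [9, Theorem 2.2] from which this hypothesis comes.

The two assumptions that we add are these.

**(A-4)** For each $x\in X$ there is a function $\rho$, independent of $y$, with $\rho(\theta)\to0$ as $\theta\to0^+$ and

$$
\phi(H_{x^*,x}(\theta),y)\le\phi(x^*,y)+\theta\,\phi^+(H_{x^*,x}(0),y)+\theta\rho(\theta),\qquad y\in Y,\ 0<\theta\le1 .
$$

**(A-5)** For each $x\in X$ there is a $\sigma>1$ such that $sa_x\in\Omega$ for $0<s<\sigma$.

*Remark 3.1.* Assumption (A-4) is one half of equation (3.5) of [9], where the remainder is taken to be independent of $y$. It is automatic when $Y$ is finite. Assumption (A-5) is automatic for the segments $H_{x^*,x}(\theta)=x^*+\theta(x-x^*)$. Indeed, since $X$ is open, there is a $\sigma>1$ such that $x_s=x^*+s(x-x^*)\in X$ for $0<s<\sigma$, and $a_{x_s}=sa_x$.

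**LEMMA 3.1.** *Under (A-1)–(A-4), every $a_x$, and hence every element of $\Omega$, has a nonnegative coordinate.*

*Proof.* We may suppose that $a_x(j)<0$ for all $j\in I(x^*)$. By (A-2), the point $z_\theta=H_{x^*,x}(\theta)$ is then feasible for small $\theta>0$, so $f(z_\theta)\ge f(x^*)$. Let $y_\theta$ maximize $\phi(z_\theta,\cdot)$, and write $d=\phi^+(H_{x^*,x}(0),\cdot)$. By (A-4),

$$
0\le f(x^*)-\phi(x^*,y_\theta)\le\phi(z_\theta,y_\theta)-\phi(x^*,y_\theta)\le\theta\big(d(y_\theta)+\rho(\theta)\big).
$$

Let $\theta\to0^+$ along a sequence for which $y_\theta$ converges, say to $\bar y$. Since $d$ is continuous, the last member tends to $0$, so $\bar y\in Y(x^*)$. Dividing by $\theta$ before taking the limit gives $a_x(\bar y)=d(\bar y)\ge0$. ∎

**THEOREM 3.1** (necessary optimality conditions). *Let $x^*$ solve (P), and assume (A-1)–(A-5), (C-1) and (C-2). Then there are an integer $\alpha>0$, points $y^1,\dots,y^\alpha\in Y(x^*)$ and scalars $\lambda_i\ge0$, $\mu_j\ge0$ such that*

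$$
\sum_{i=1}^\alpha\lambda_i\,\phi^+(H_{x^*,x}(0),y^i)+\sum_{j=1}^m\mu_j\,g_j^+(H_{x^*,x}(0))\ge0,\qquad\forall x\in X,\tag{3.1}
$$

$$
\mu_jg_j(x^*)=0\quad(1\le j\le m),\qquad\sum_{i=1}^\alpha\lambda_i+\sum_{j=1}^m\mu_j=1.\tag{3.2}
$$

*Proof.* The cone $C=\bigcup_{s>0}s\Omega$ is a nonempty upper set, and $-\mathbf 1\notin C$ by Lemma 3.1. By (A-5), for each $u\in C$ we have

$$
\{s>0:su\in\Omega\}=(0,b_u)\quad\text{for some }b_u\in(0,\infty].\tag{3.3}
$$

In particular, any two points of $C$ can be scaled into $\Omega$ by a common factor. So $C$ is weakly convex by (C-1).

Next, $C$ is closed. As $W$ is a neighborhood of $0$, there are $t>0$ and a convex open neighborhood $B$ of $0$ with $B+t\mathbf 1\subseteq W$. By (C-2), $\Omega\cap B$ is closed in $B$. Let $u\in C\cap B$. If $b_u\le1$, then $b_uu\in B$ is a limit of points $su\in\Omega\cap B$, so $b_uu\in\Omega$, contrary to (3.3). Hence $b_u>1$ and $u\in\Omega$. Thus $C\cap B=\Omega\cap B$ is closed in $B$. By scaling, $C\cap rB$ is closed in $rB$ for every $r>0$. These open sets $rB$ cover $\mathbb R^K$, so $C$ is closed.

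Lemma 2.1, with $D=C$ and $v=-\mathbf 1$, gives a weight $p$ such that $s\langle p,a_x\rangle>-1$ for all $s>0$ and $x\in X$. Therefore $\langle p,a_x\rangle\ge0$ for all $x\in X$. Choose distinct points $y^1,\dots,y^\alpha\in Y(x^*)$, $\alpha\ge1$, that include all the points of $Y(x^*)$ where $p>0$. Put $\lambda_i=p(y^i)$. Put $\mu_j=p(j)$ for $j\in I(x^*)$, and $\mu_j=0$ otherwise. ∎

*Remark 3.2.* When the arcs are segments, this is the theorem of [9] with only its tacit assumption (A-4) added.

The same two lemmas apply to arcs that violate (A-5), provided that the number $\theta$ in (C-1) does not depend on the pair of points.

**THEOREM 3.2.** *Let $x^*$ solve (P). Assume (A-1)–(A-4) and (C-2), and assume that (C-1) holds with one $\theta$ for all pairs $x^1,x^2$.*

(a) *For every $\varepsilon>0$, the conclusion of Theorem 3.1 holds with $-\varepsilon$ in place of $0$ on the right of (3.1).*

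(b) *If the vectors $a_x$ span a finite-dimensional space, the conclusion of Theorem 3.1 holds exactly.*

*Proof.* (a) The inclusion $(1-\theta)\Omega+\theta\Omega\subseteq\Omega$ passes to the closure, so $\overline\Omega$ is a weakly convex upper set. The origin is interior to $W$ and, by Lemma 3.1, lies outside the closed set $(\Omega+\varepsilon\mathbf 1)\cap W$. Hence $-\varepsilon\mathbf 1\notin\overline\Omega$. Lemma 2.1 gives a weight $p_\varepsilon$ with $\langle p_\varepsilon,a_x\rangle>-\varepsilon$ for all $x\in X$.

(b) Let $q:K\to\mathbb R^N$ have as its components finitely many of the $a_x$ that span the space. The set $K$ is compact and $q$ is continuous, so the convex hull of $q(K)$ is compact. Along some sequence $\varepsilon\to0^+$, the points $\sum_kp_\varepsilon(k)q(k)$ therefore converge to $\sum_kp(k)q(k)$ for some weight $p$. By linearity, $\langle p,a_x\rangle=\lim\langle p_\varepsilon,a_x\rangle\ge0$ for all $x\in X$. ∎

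The dimension condition in (b) holds if $Y(x^*)$ is finite. By the chain rule, it also holds if all $\phi(\cdot,y)$ and $g_j$ are Fréchet differentiable at $x^*$ and all the arcs $H_{x^*,x}$ are right differentiable at $0$.

## 4. COUNTEREXAMPLES

Both examples satisfy every hypothesis of [9, Theorem 3.1], with (C-1) valid for all $\theta\in(0,1)$. Each also satisfies one of our two added assumptions. In neither is there a nonzero system of multipliers.

**EXAMPLE 4.1** ((A-4) cannot be deleted). Take $X=\mathbb R$ with segments as arcs, $Y=[0,1]$, the single constraint $g_1(x)=x-1$, and

$$
\phi(x,y)=-x-y+\frac{4x^2y}{x^2+y^2},\qquad\phi(0,0)=0 .
$$

The function $\phi$ is continuous and is differentiable in $x$, with

$$
\partial_x\phi(0,y)=-1,\qquad\partial_x\phi(x,y)=-1+\frac{8xy^3}{(x^2+y^2)^2}\quad(x\ne0).
$$

For each fixed $x$ this derivative is continuous in $y$, so (A-1)–(A-3) hold.

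We have $f(0)=0$. Also $f(x)\ge\phi(x,0)\ge0$ for $x\le0$, and $f(x)\ge\phi(x,x)=0$ for $0<x\le1$. Thus $x^*=0$ solves (P). Here $Y(0)=\{0\}$, $I(0)=\emptyset$, $a_x=-x$ and $\Omega=\mathbb R$. So (A-5), (C-1) and (C-2) hold, with $U=\mathbb R$.

However, (3.2) forces $\mu_1=0$ and $\sum_i\lambda_i=1$. Then (3.1) says that $-x\ge0$ for all real $x$, which is false.

**EXAMPLE 4.2** ((A-5) cannot be deleted). Take $X=\mathbb R^2$, $Y=[0,1]$ and the single constraint $g_1\equiv-1$. Let $L$ be the set of $1$-Lipschitz functions on $Y$ with integral zero. Each member of $L$ vanishes somewhere and so is bounded by $1$ in absolute value. The set $L$ is convex. By the Arzelà–Ascoli theorem it is compact in the uniform norm, and hence also in $\mathbb R^Y$.

As $L$ has at most the cardinality of the continuum, there is a map $e\mapsto h_e$ from the unit circle onto $L$. For $r>0$ and $|e|=1$, define

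$$
\phi(0,y)=0,\qquad\phi(re,y)=r\,h_e(y),\qquad H_{0,re}(\theta)=\big(\theta+(r-1)\theta^2\big)e .
$$

Let every other arc rest at its initial point for $\theta\le\frac12$ and then run straight to its end. All right derivatives along these other arcs vanish.

Since $f\ge0=f(0)$, the point $x^*=0$ solves (P), with $Y(0)=Y$ and $I(0)=\emptyset$. Moreover,

$$
\phi(H_{0,re}(\theta),y)=\theta h_e(y)+(r-1)\theta^2h_e(y).
$$

So (A-1)–(A-4) hold, with $a_{re}=h_e$ and $a_0=0\in L$. The set $\Omega=L+\mathbb R^Y_+$ is convex. It is also closed, being the sum of a compact set and a closed set. Hence (C-1) and (C-2) hold, with $U=\mathbb R^Y$.

Given any $y^1,\dots,y^\alpha\in Y$, let $\delta(y)=\min_i|y-y^i|$ and $c=\int_0^1\delta(y)\,dy>0$. Then $\delta-c\in L$, so $\delta-c=h_e$ for some $e$. For any multipliers satisfying (3.2), the left side of (3.1) at $x=e$ equals $-c<0$. This also shows that $\varepsilon$ cannot be replaced by $0$ in Theorem 3.2(a).

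*Remark 4.1.* The examples correspond to two gaps in [9]. First, the remainder in equation (3.5) there may depend on $y$, and Example 4.1 refutes Lemma 3.1 of that paper as well. Second, multipliers that depend on a parameter are held fixed while the parameter varies. This happens with $\varepsilon$ in Remark 2.1 and with $t$ in (3.13) of [9].

*Remark 4.2.* The duality theorem [9, Theorem 5.1] also assumes a point $w^*$ with $g_j^+(H_{x^*,w^*}(0))<0$ for all $j$. Example 4.1 has such a point, $w^*=-1$, so the existence of multipliers asserted there fails too. That assertion is restored under the hypotheses of Theorem 3.1 or Theorem 3.2(b) above. Indeed, (3.1) at $x=w^*$ forces $\sum_i\lambda_i>0$, and one divides the multipliers by this sum.
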